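# Extra Iterations Do Not Remove the Square-Root Bottleneck of Simultaneous Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous orthogonal matching pursuit (SOMP) estimates the common support of $K$ sparse signals by ranking the atoms according to the $\ell_1$-norm of their correlations with the residual. For $K=1$, extra iterations are known to compensate for incorrect decisions, so that $m$ Gaussian measurements handle every signal of sparsity nearly proportional to $m$. This paper shows that the property is lost as $K$ grows. For Gaussian matrices of fixed aspect ratio, the largest sparsity at which SOMP recovers all signals is of order $\max\{\sqrt m,\,m/K\}$, even with no limit on the number of iterations. The failing signals are built from those on which the correlation with the correct atoms is weakest. Finally, the threshold for the $\ell_p$ criterion, $1\le p\le2$, is shown to be of order $\max\{m^{p/2},\,mK^{1-2/p}\}$. In this range, only the Euclidean criterion is unharmed by additional measurement vectors.

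## 1 Introduction

A central fact of compressive sensing is that one random matrix allows tractable algorithms to recover all sufficiently sparse signals. Orthogonal matching pursuit (OMP) is such an algorithm, provided that it may select more atoms than the signal contains [4]. This paper asks whether the same is true of its multichannel extension, SOMP [3].

### 1.1 Signal model

We work with the noiseless multiple measurement vector model
$$Y=\Phi X,\qquad \Phi\in\mathbb R^{m\times n},\quad X\in\mathbb R^{n\times K}.$$
The columns $\phi_j$ of $\Phi$ are the *atoms*. The support $\mathcal S=\operatorname{supp}(X)$ indexes the nonzero rows of $X$, and the corresponding atoms are called *correct*. A matrix with $m$ rows is *Gaussian* if its entries are independent $\mathcal N(0,1/m)$ variables. The restricted isometry constant $\delta_N$ is the maximum of $\|\Phi_{\mathcal U}^T\Phi_{\mathcal U}-I\|$ over $|\mathcal U|\le N$.

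*Conventions:* We write $[n]=\{1,\dots,n\}$. The matrices $A_{\mathcal U}$ and $A^{\mathcal U}$ consist of the columns and of the rows of $A$ indexed by $\mathcal U$, respectively. The column vector $x^i$ is the $i$th row of $X$. The spectral, Frobenius and induced norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{p\to q}$. The orthogonal projector onto the span of the atoms indexed by $\mathcal V$ is $P_{\mathcal V}$. The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$.

### 1.2 Orthogonal matching pursuit algorithms

Algorithm 1 describes $p$-SOMP with no iteration budget. We always take $1\le p\le2$. The original SOMP [3] is the case $p=1$, and OMP is the case $K=1$.

> **Algorithm 1: $p$-SOMP**
>
> 1. Set $\mathcal S_0=\emptyset$, $R^{(0)}=Y$ and $t=0$.
> 2. If $R^{(t)}=0$, return $\mathcal S_t$.
> 3. Pick an index $j_t$ maximizing the *metric* $\|(R^{(t)})^T\phi_j\|_p$.
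> 4. Set $\mathcal S_{t+1}=\mathcal S_t\cup\{j_t\}$ and $R^{(t+1)}=(I-P_{\mathcal S_{t+1}})Y$. Increment $t$ and go to step 2.

The picked atoms are linearly independent, so there are at most $m$ iterations. We say that $X$ is *recovered* if the returned set contains $\mathcal S$, or equivalently if least squares on that set yields $X$. Let $s^\star(p,K)$ be the largest $s$ such that every $X$ with $|\mathcal S|\le s$ is recovered, however ties are broken.

### 1.3 Contribution and its connection with the correlation lower bound

Let $\mathcal J_t=\mathcal S\setminus\mathcal S_t$. Determe, Louveaux, Jacques and Horlin [1] showed that, while $\mathcal S_t\subset\mathcal S$, the best $\ell_1$ metric among the correct atoms satisfies
$$\|\Phi_{\mathcal S}^TR^{(t)}\|_{\infty\to\infty}\ge\frac{1-\delta_{|\mathcal S|}^2}{1+\sqrt{|\mathcal J_t|}\,\delta_{|\mathcal S|}}\,\|X^{\mathcal J_t}\|_{\infty\to\infty}.$$
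At $t=0$, with $G=\Phi_{\mathcal S}^T\Phi_{\mathcal S}$, their proof rests on the inequality
$$\|GX^{\mathcal S}\|_{\infty\to\infty}\ge\|X^{\mathcal S}\|_{\infty\to\infty}\big/\|G^{-1}\|_{\infty\to\infty}.$$
Equality holds for $X^{\mathcal S}=G^{-1}$. For this signal every correct atom has metric $1$, whereas a typical incorrect Gaussian atom has a metric of order $|\mathcal S|/\sqrt m$.

Does this handicap only delay SOMP, or can it last until the algorithm has used up all $m$ dimensions? We prove that it can last, and we determine when. The threshold is $\sigma(m)$, where
$$\sigma(\mu):=\max\{\mu^{p/2},\ \mu K^{1-2/p}\}=\frac{\mu}{\min\{K,\mu^{p/2}\}^{2/p-1}}.$$
If $\Phi$ is Gaussian, $n\ge2m$ and $L:=\log(en/m)$, then with probability at least $1-Ce^{-c\sigma(m)}$,
$$\lfloor c\,\sigma(m)/L\rfloor\ \le\ s^\star(p,K)\ \le\ C\,\sigma(m)\,L. \tag{1}$$
The upper bound is our main result. The two bounds match whenever $n/m$ is bounded.

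### 1.4 Outline & related work overview

Section 2 proves the upper bound in (1). Section 3 reviews earlier results and obtains the lower bound by adapting the known analysis of OMP with extra iterations [4, 5]. Section 4 compares SOMP with OMP in four scenarios and states what remains open.

## 2 Contribution

We first construct a signal with about $\sigma(\mu)$ nonzero rows that makes the algorithm waste many of its $\mu$ available dimensions (Lemmas 1–3). Theorem 1 then superposes such signals until no dimension is left. We use three standard facts.

**(F1)** The singular values of a Gaussian $\mu\times N$ matrix, $N\le\mu$, lie within $\sqrt{N/\mu}+\tau$ of $1$ with probability at least $1-2e^{-\mu\tau^2/2}$ [12, Theorem 9.26].

**(F2)** If a Gaussian matrix with $\mu$ rows belongs to a set with probability at least $1/2$, then its Frobenius distance to that set is less than $\eta$ with probability at least $1-e^{-\mu\eta^2/2}$ [13].

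**(F3)** There is an absolute constant $c_0>0$ such that a Gaussian $m\times n$ matrix with $n\ge2m$ satisfies, with probability at least $1-Ce^{-cm}$,
$$\frac1{2m}\sum_{j\le2m}|\langle\phi_j,r\rangle|\ge\frac{c_0}{\sqrt m}\|r\|_2\qquad\text{for all }r\in\mathbb R^m.$$
This is Kashin's theorem for a random $m$-dimensional subspace of $\mathbb R^{2m}$ [14, Section 5.5], combined with (F1).

The first lemma is a classical perturbation bound (see [15]).

**Lemma 1.** *Let $A=QT$ and $A'=Q'T'$ be QR factorizations of two matrices of the same size, where $T$ and $T'$ have positive diagonals. If the spectra of $A^TA$ and $A'^TA'$ lie in $[1/2,3/2]$, then $\|T-T'\|_F\lesssim\|A-A'\|_F$.*

*Proof.* Let $H$ move along the segment from $A^TA$ to $A'^TA'$, which has Frobenius length $\lesssim\|A-A'\|_F$. Its spectrum stays in $[1/2,3/2]$. Differentiating the Cholesky factorization $H=T^TT$ shows that the triangular matrix $V=\dot TT^{-1}$ satisfies $V+V^T=T^{-T}\dot HT^{-1}$. Hence $\|\dot T\|_F\lesssim\|V\|_F\le\|V+V^T\|_F\le2\|\dot H\|_F$. ∎

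Let $\Lambda\ge100$ be an integer, to be fixed before Lemma 3, and put $\alpha=(10\Lambda)^{-2}$. Until then, implied constants do not depend on $\Lambda$. To an integer $\mu\ge1$ we attach the following parameters:

- $k$ is the largest power of two not exceeding $\min\{K,\mu^{p/2}\}$, and $\kappa=k^{2/p-1}$;
- $b$ is the smallest power of two that is at least $\mu/\kappa$;
- $d=d(\mu)=\Lambda b$.

They satisfy
$$\kappa\le k\le b,\qquad\mu\le\kappa b\le2\mu,\qquad\sigma(\mu)\le b\le4\sigma(\mu),\qquad\|v\|_p\le\sqrt\kappa\,\|v\|_2\ \ (v\in\mathbb R^k). \tag{2}$$

Let $E\in\mathbb R^{d\times k}$ consist of $d/k$ stacked identity matrices. For $A=(a_1,\dots,a_N)\in\mathbb R^{\mu\times N}$ with $N\ge d$, set
$$\mathcal S=[d],\qquad G=A_{\mathcal S}^TA_{\mathcal S},\qquad X=G^{-1}E,\qquad Y=A_{\mathcal S}X.$$
Then $A_{\mathcal S}^TY=E$, so every correct atom starts with metric $1$. Suppose that
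$$\|A^TA-I\|\le1/\Lambda. \tag{3}$$
Since $Y^TY=E^TG^{-1}E$, we have
$$\|Y\|^2\le2d/k,\qquad d/2\le\|Y\|_F^2\le2d,\qquad\|X-E\|_F\le2\sqrt d\,\|G-I\|. \tag{4}$$
Moreover, whenever $\mathcal V\subseteq[N]$ and $|\mathcal V\cap\mathcal S|\le b$,
$$\|X^{\mathcal V\cap\mathcal S}\|_F^2\le4b,\qquad\|P_{\mathcal V}Y\|_F^2\le2\|A_{\mathcal V}^TY\|_F^2\le2\big(b+\Lambda^{-2}\|X\|_F^2\big)\le4b. \tag{5}$$

Lemma 2 states that the correct atoms keep a bounded average metric for every order in which the atoms might be picked.

**Lemma 2.** *There is an absolute constant $C_0$, independent of $\Lambda$, with the following property. Call $A$* good *if (3) holds and if every list of distinct elements of $[N]$ containing exactly $b$ elements $i_1,\dots,i_b$ of $\mathcal S$, in this order, satisfies*
$$\sum_{l=1}^b\|Y^TP_{\mathcal V_l}a_{i_l}\|_p\le C_0b, \tag{6}$$
*where $\mathcal V_l$ is the set of elements listed before $i_l$. If $A$ is Gaussian and $d\le N\le\alpha\mu$, then $A$ is good with probability at least $1-e^{-\alpha\mu}$.*

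*Proof.* There are too many lists for a direct union bound, so we use a dyadic decomposition of Rademacher–Menshov type.

*Step 1: dyadic decomposition.* Let $w\in\{1,2,4,\dots,b\}$ and $M=b/w$. A *$w$-family* is a sequence $\mathcal I_1,\dots,\mathcal I_{M+1}$ of disjoint, possibly empty, subsets of $[N]$ such that each $\mathcal B_h=\mathcal I_h\cap\mathcal S$ has at most $w$ elements and $\mathcal B=\bigcup_h\mathcal B_h$ has $b$ elements. There are at most $(M+2)^N$ such families. For each of them, define
$$\Pi_h=P_{\mathcal I_1\cup\dots\cup\mathcal I_h}-P_{\mathcal I_1\cup\dots\cup\mathcal I_{h-1}},\qquad F(A)=\sum_{h=1}^M\sum_{i\in\mathcal B_{h+1}}\|Y^T\Pi_ha_i\|_p.$$

Cut a list just before each $i_l$. This gives $b+1$ segments, and $\mathcal V_l$ is the union of the first $l$. Merging the segments $w$ at a time, with the last one left alone, gives a $w$-family in which $i_l\in\mathcal B_{\lfloor l/w\rfloor+1}$. By telescoping, $P_{\mathcal V_l}$ is the sum of the projectors $\Pi_{\lfloor l/w\rfloor}$ of these families, over the powers $w$ that occur in the binary expansion of $l$. The left side of (6) is therefore at most a sum of values of $F$, one for each $w$. It suffices to prove that all families satisfy
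$$F(A)\lesssim\sqrt{wb}\,\log(M+2)=b\,M^{-1/2}\log(M+2), \tag{7}$$
because the last expression sums to $O(b)$ over $M=1,2,4,\dots$

*Step 2: one family.* Fix a family. Arrange the columns of $A$ in a fixed order that lists $\mathcal I_1,\dots,\mathcal I_{M+1}$ and then the remaining indices. Let $A=QT$ be the QR factorization in this order, with rows and columns keeping their original labels. Put
$$Z=Q^TY=T_{\mathcal S}G^{-1}E,\qquad Z_h=Z^{\mathcal I_h},\qquad T_h=Q_{\mathcal I_h}^TA_{\mathcal B_{h+1}}\qquad(h\le M).$$
The $T_h$ are disjoint submatrices of $T$, and $F(A)$ is the sum of the $\ell_p$-norms of the columns of the matrices $Z_h^TT_h$. We claim that, with probability at least $1/2$, inequality (3) holds and
$$\sum_h\|T_h\|^2\lesssim\alpha,\qquad F(A)\lesssim\sqrt{wb},\qquad\sum_h\|Z_h^T\|_{2\to p}^2\lesssim\Lambda^2b. \tag{8}$$
We begin with three estimates in expectation.

(a) The matrix $A_{\mathcal B_{h+1}}$ is independent of $Q_{\mathcal I_h}$, so $T_h$ has independent $\mathcal N(0,1/\mu)$ entries. Hence
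$$\mathbb E\sum_h\|T_h\|^2\lesssim\sum_h(|\mathcal I_h|+|\mathcal B_{h+1}|)/\mu\lesssim\alpha.$$

(b) Let $\widehat Z_h=Z^{\mathcal I_h\setminus\mathcal S}$. For $j\notin\mathcal S$, condition on $A_{\mathcal S}$ and on the columns preceding $j$. The column $q_j$ of $Q$ is then uniform on the unit sphere of a subspace of dimension at least $\mu/2$, so the conditional mean of $e^{\langle q_j,y\rangle}$ is at most $e^{\|y\|_2^2/\mu}$. Successive conditioning gives, for unit vectors $u,v$ and real $\lambda$,
$$\mathbb E\big[\exp(\lambda u^T\widehat Z_hv)\mid A_{\mathcal S}\big]\le\exp(\lambda^2\|Y\|^2/\mu).$$
A union bound over $1/4$-nets of the two unit spheres yields $\mathbb E[\|\widehat Z_h\|^2/\|Y\|^2]\lesssim(|\mathcal I_h|+k)/\mu$. The sum over $h$ is $\lesssim(N+bk)/\mu$.

(c) For $i\in\mathcal S$, write
$$Y=Y_i+u_i(x^i)^T,\qquad Y_i=P_{\mathcal S\setminus\{i\}}Y,\qquad u_i=(I-P_{\mathcal S\setminus\{i\}})a_i.$$
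The matrix $Y_i$ does not depend on $a_i$, since it is the minimum-norm solution of $A_{\mathcal S\setminus\{i\}}^TY_i=E^{\mathcal S\setminus\{i\}}$. Let $\Pi$ be an orthogonal projector determined by the columns other than $a_i$. The ratio $\xi=\|Y_i^T\Pi a_i\|_2/\|\Pi Y_i\|_F$, with $0/0=0$, then satisfies $\mathbb E\xi^2\le1/\mu$. Under (3) we have $\|u_i\|_2\le2$, so
$$\|Y^T\Pi a_i\|_p\le\sqrt\kappa\,\xi\,\|\Pi Y_i\|_F+2\|\Pi a_i\|_2\|x^i\|_p. \tag{9}$$
For $i\in\mathcal B_{h+1}$, let $\xi_i$ be the ratio for $\Pi=\Pi_h$. For $i\in\mathcal B$, let $\zeta_i$ be the ratio for the projector $\Pi^{(i)}$ onto the orthogonal complement of the columns preceding $i$.

Now apply Markov's inequality four times, each with failure probability $1/10$. Also apply (F1) to $A$ with $\tau=2\sqrt\alpha$, and to $A_{\mathcal S}$ with $\tau=2\sqrt{d/\mu}$, noting that $\alpha\mu\ge d\ge100$. In view of (2) and (4), the following hold together with probability at least $1/2$: inequality (3), the first bound of (8), and
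$$\kappa\sum_h\|\widehat Z_h\|^2\lesssim d,\qquad\kappa\sum_i\xi_i^2\lesssim1,\qquad\kappa\sum_i\zeta_i^2\lesssim1,\qquad\|G-I\|\lesssim\sqrt{d/\mu}.$$
On this event, (4) and (5) give
$$\sum_{i\in\mathcal S}\|x^i\|_p^2\le2d+2\kappa\|X-E\|_F^2\lesssim d+\kappa d^2/\mu\lesssim\Lambda^2b,$$
$$\sum_h\sum_{i\in\mathcal B_{h+1}}\|\Pi_hY_i\|_F^2\le2w\sum_h\|\Pi_hY\|_F^2+8\|X^{\mathcal B}\|_F^2\lesssim wb,$$
$$\sum_h\sum_{i\in\mathcal B_{h+1}}\|\Pi_ha_i\|_2^2\le w\sum_h\|T_h\|^2\lesssim w\alpha.$$
Summing (9) and using the Cauchy–Schwarz inequality, we get $F(A)\lesssim\sqrt{wb}\,(1+\Lambda\sqrt\alpha)$. This is the second bound of (8).

For $i\in\mathcal B$, the $i$th row of $Z$ is $z^i=Y^T\Pi^{(i)}a_i/\|\Pi^{(i)}a_i\|_2$, and the denominator is at least $1/2$ by (3). Thus (9) gives
$$\sum_{i\in\mathcal B}\|z^i\|_p^2\lesssim\kappa d\sum_i\zeta_i^2+\sum_{i\in\mathcal S}\|x^i\|_p^2\lesssim\Lambda^2b.$$
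Since $\|Z_h^T\|_{2\to p}^2\le2\sum_{i\in\mathcal B_h}\|z^i\|_p^2+2\kappa\|\widehat Z_h\|^2$, the third bound of (8) follows.

*Step 3: all families.* Let $\eta^2=8\alpha\log(M+2)$. By (F2), for a fixed family, $A$ is within Frobenius distance $\eta$ of a matrix $A'$ satisfying (3) and (8), except with probability $(M+2)^{-4\alpha\mu}$. Therefore $A$ satisfies (3) and has such a neighbor for every family, except with probability at most
$$2e^{-2\alpha\mu}+\sum_{M\ge1}(M+2)^{-3\alpha\mu}\le e^{-\alpha\mu}.$$

Fix a family, and mark the quantities attached to its neighbor $A'$ with a prime. Lemma 1 gives $\|T-T'\|_F\lesssim\eta$. We also have $\|G^{-1}-G'^{-1}\|_F\lesssim\eta$ and $\|E\|^2=d/k$. Hence
$$\sqrt\kappa\,\|Z-Z'\|_F\lesssim\eta\sqrt{\Lambda b},\qquad\Big(\sum_h\|T_h\|^2\Big)^{1/2}\lesssim\sqrt\alpha+\eta\lesssim\eta.$$
Expand $Z_h^TT_h=Z_h'^TT_h'+Z_h'^T(T_h-T_h')+(Z_h-Z_h')^TT_h$. Each term has at most $w$ columns, so
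$$\begin{aligned}F(A)&\le F(A')+\sqrt w\sum_h\Big(\|Z_h'^T\|_{2\to p}\|T_h-T_h'\|_F+\sqrt\kappa\,\|Z_h-Z_h'\|_F\|T_h\|\Big)\\&\lesssim\sqrt{wb}\,\big(1+\Lambda\eta+\sqrt\Lambda\,\eta^2\big).\end{aligned}$$
As $\Lambda^2\alpha\le1$, this proves (7). ∎

We now fix $\Lambda\ge100$ such that $c_0\sqrt{\Lambda/128}>C_0+2$. From here on, $\Lambda$ and $\alpha$ are absolute constants.

**Lemma 3.** *Let $\Psi\in\mathbb R^{\mu\times n}$ satisfy*
$$\frac1{2m}\sum_{j\le2m}|\langle\psi_j,r\rangle|\ge\frac{c_0}{\sqrt\mu}\|r\|_2\qquad\text{for all }r\in\mathbb R^\mu. \tag{10}$$
*Let $A=\Psi_{\mathcal U}$ be good, with $\mathcal S$ identified with the $d$ smallest indices of $\mathcal U$. Let $\widetilde X=(G^{-1}E,\ 0)+\Xi\in\mathbb R^{d\times K}$, where $\|\Xi\|_F\le1/(4\sqrt K)$. Then $p$-SOMP with dictionary $\Psi$ and input $\Psi_{\mathcal S}\widetilde X$ cannot pick $b$ indices of $\mathcal S$ without first picking an index outside $\mathcal U$.*

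*Proof.* Suppose that it does. By (6), some $i\in\mathcal S$ is picked right after a set $\mathcal V\subseteq\mathcal U$ such that $|\mathcal V\cap\mathcal S|<b$ and $\|Y^TP_{\mathcal V}\psi_i\|_p\le C_0$. Let $R=(I-P_{\mathcal V})Y$, so that $\|R^T\psi_i\|_p\le C_0+1$. The actual residual $\widetilde R$ differs from $(R,\ 0)$ by at most $1/(2\sqrt K)$ in Frobenius norm. The metric of $i$ is thus at most $C_0+2$.

On the other hand, (4) and (5) give $\|R\|_F^2\ge d/2-4b\ge d/4$, and each column of $R$ has norm at most $\sqrt{2d/k}$. These column norms therefore sum to at least $\sqrt{dk/32}$. The norms of the first $k$ columns $\widetilde r_l$ of $\widetilde R$ sum to at least $\sqrt{dk/32}-1/2\ge\sqrt{dk/128}$. By Hölder's inequality, (10) and (2),
$$\max_j\|\widetilde R^T\psi_j\|_p\ge\frac{k^{1/p-1}}{2m}\sum_{j\le2m}\sum_{l\le k}|\langle\psi_j,\widetilde r_l\rangle|\ge c_0\sqrt{\frac{\kappa d}{128\mu}}\ge c_0\sqrt{\frac\Lambda{128}}>C_0+2.$$
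So $i$ does not maximize the metric, a contradiction. ∎

**Theorem 1.** *Let $1\le p\le2$, $K\ge1$ and $n\ge2m$, and let $\Phi\in\mathbb R^{m\times n}$ be Gaussian. With probability at least $1-Ce^{-c\sigma(m)}$, there is a matrix $X\in\mathbb R^{n\times K}$ with*
$$|\operatorname{supp}(X)|\le C\max\{m^{p/2},\ mK^{1-2/p}\}\,\log(en/m)$$
*that $p$-SOMP does not recover, whatever the number of iterations and the tie-breaking rule.*

*Proof.* For $1\le\mu\le m$, let $N(\mu)=\lfloor\beta\mu/\log(en/\mu)\rfloor$. Then $\log\binom n{N(\mu)}\le\beta\mu(2+\log(1/\beta))$. We can thus fix an absolute constant $0<\beta\le\alpha$ such that
$$\binom n{N(\mu)}\le e^{\alpha\mu/2}. \tag{11}$$
Draw matrices $\Xi_\mu$, independent of each other and of $\Phi$, uniformly in the Frobenius ball of radius $1/(4\sqrt K)$ of $\mathbb R^{d(\mu)\times K}$. They serve only to exclude ties. Almost surely any $m$ atoms are linearly independent, and we assume this.

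*Step 1: construction.* We build matrices $X_1,X_2,\dots$ with disjoint supports, called *layers*, together with a growing set $\mathcal W$ of picked indices. Start from $\mathcal W=\emptyset$ and repeat the following with $\mu=m-|\mathcal W|$.

- If $\mu\le\sigma(m)$ or $d(\mu)>N(\mu)$, add a *closing layer* with $\mu+1$ arbitrary nonzero rows outside $\mathcal W$, and stop.
- Otherwise perform a *stage*. Let $O\in\mathbb R^{m\times\mu}$ be an orthonormal basis of the range of $I-P_{\mathcal W}$, and put $\Psi=\sqrt{m/\mu}\,O^T\Phi$. Let $\mathcal S$ consist of the $d(\mu)$ smallest indices outside $\mathcal W$. The new layer $X_\ell$ vanishes outside $\mathcal S$ and satisfies
$$X_\ell^{\mathcal S}=\big((\Psi_{\mathcal S}^T\Psi_{\mathcal S})^{-1}E,\ 0\big)+\Xi_\mu.$$
Run $p$-SOMP with dictionary $\Psi$ and input $\Psi X_\ell$, breaking ties by smallest index, and add its picks to $\mathcal W$. The stage is *complete* if now $\mathcal S\subseteq\mathcal W$. If it is not, stop.

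The picks of a stage are exactly those that $p$-SOMP makes with dictionary $\Phi$ and input $\Phi X_\ell$ when it is started from the set $\mathcal W$.

*Step 2: the sum of the layers is not recovered.* We first show that almost surely no stage meets a tie. Consider a set $\mathcal V$ with $|\mathcal V|<m$ and indices $i,j,j'\notin\mathcal V$ with $j\ne j'$. Almost surely, for all such choices,
$$|\langle(I-P_{\mathcal V})\phi_i,\phi_j\rangle|\ne|\langle(I-P_{\mathcal V})\phi_i,\phi_{j'}\rangle|,$$
because one of $\phi_j,\phi_{j'}$ is independent of the other vectors involved. Hence, whenever $\mathcal S\not\subseteq\mathcal V$, the vectors $v_j=\Phi_{\mathcal S}^T(I-P_{\mathcal V})\phi_j$ satisfy $v_j\ne\pm v_{j'}$.

The matrices $D$ with $\|D^Tv_j\|_p=\|D^Tv_{j'}\|_p$ then form a Lebesgue null set. Indeed, if $v_j$ and $v_{j'}$ are linearly independent, the map $D\mapsto(D^Tv_j,D^Tv_{j'})$ is onto. If they are collinear, equality forces $D^Tv_j=D^Tv_{j'}=0$. Given $\Phi$ and the earlier stages, $X_\ell^{\mathcal S}$ has a density. So almost surely there is no tie, and all rows of $X_\ell^{\mathcal S}$ are nonzero.

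Let $X=\sum_\ell\varepsilon^\ell X_\ell$. If $\mathcal V$ contains the supports of the layers preceding $X_\ell$, then
$$(I-P_{\mathcal V})\Phi X=\varepsilon^\ell\big((I-P_{\mathcal V})\Phi X_\ell+O(\varepsilon)\big).$$
Every maximizer in the construction is unique. For small $\varepsilon>0$, the run on $\Phi X$ therefore reproduces the stages one after another. If the last stage is incomplete, the run ends without containing the support. Otherwise at most $\mu$ iterations remain, while the $\mu+1$ indices of the closing layer are still missing. In both cases $X$ is not recovered.

*Step 3: complete stages are long.* We show that, with the stated probability, every complete stage that starts in dimension $\mu$ makes more than $N(\mu)$ picks. The matrix $\Psi$ is not Gaussian, since $\mathcal W$ depends on all the atoms. We handle this by deleting unpicked atoms, in the spirit of sample compression [16].

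Fix $\mu>\sigma(m)$ with $d(\mu)\le N(\mu)$, and a set $\mathcal U\subseteq[n]$ of size $N(\mu)$. Run the construction with the atoms of $\mathcal U$ removed, keeping the same parameters and the same matrices $\Xi$. At least $m$ atoms remain, so its stages are well defined, and they are independent of $\Phi_{\mathcal U}$. If one of them starts in dimension $\mu$, with basis $O$, then $\sqrt{m/\mu}\,O^T\Phi_{\mathcal U}$ is conditionally Gaussian. By Lemma 2 and (11), all the matrices obtained in this way are good, except with probability
$$\sum_{\mu>\sigma(m)}e^{-\alpha\mu/2}\le Ce^{-c\sigma(m)}.$$
Goodness depends only on the Gram matrix, so the choice of $O$ is immaterial. Assume also the event of (F3). Applied to the vectors $Or$, it gives (10) at every stage of the original construction.

Suppose that a complete stage of the original construction starts from $\mathcal W$ and makes at most $N(\mu)$ picks. Enlarge its set of picks to a set $\mathcal U\subseteq[n]\setminus\mathcal W$ of size $N(\mu)$. The $d(\mu)$ smallest elements of $\mathcal U$ form $\mathcal S$. All earlier picks and supports lie in $\mathcal W$, so removing $\mathcal U$ changes no earlier stage. Hence $\Psi_{\mathcal U}$ is good. But the stage picks all of $\mathcal S$ without leaving $\mathcal U$, which contradicts Lemma 3.

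*Step 4: size of the support.* For $\mu\in(2^{-h-1}m,\,2^{-h}m]$, we have
$$\log(en/\mu)\le L+h+1,\qquad d(\mu)\le4\Lambda\sigma(\mu)\lesssim2^{-h/2}\sigma(m).$$
By Step 3, each complete stage starting in this range lowers $\mu$ by more than $\beta2^{-h-1}m/(L+h+1)$. So at most $1+(L+h+1)/\beta$ stages start there. Altogether, the number of rows used by the stages is
$$\lesssim\sigma(m)\sum_{h\ge0}2^{-h/2}(L+h+1)\lesssim\sigma(m)L.$$
When the closing layer is added, either $\mu\le\sigma(m)$ or $d(\mu)>N(\mu)$. In the second case $\mu<\beta^{-1}d(\mu)\log(en/\mu)\lesssim\sigma(m)L$. This layer therefore also has $\lesssim\sigma(m)L$ rows. ∎

Theorem 1 does not reflect a lack of information in the measurements, since a Gaussian matrix almost surely distinguishes any two signals with at most $m/2$ nonzero rows. The failure is due to the selection rule.

## 3 Related work

When only $|\mathcal S|$ iterations are allowed, the classical worst-case guarantees do not depend on $K$ or $p$. Tropp's exact recovery condition for OMP [7] is sufficient for every $p$-SOMP [8]. Its necessity is proved with a signal of the form $G^{-1}v$ [7, Theorem 3.10], which is the single-channel ancestor of our layers. Several restricted isometry criteria also pass unchanged from OMP to SOMP [2]. Davies and Eldar [9] showed that a high rank of $X$ does not improve the worst case of SOMP. Their counterexample, like those of Rauhut for OMP with random Fourier measurements [11], rests on one incorrect decision, which further iterations might repair.

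For OMP, Zhang [4] proved that $O(|\mathcal S|)$ iterations do repair such decisions when $\delta_{C|\mathcal S|}$ is below an absolute constant. Wang and Shim [6] reduced the number of iterations, and Cohen, Dahmen and DeVore [5] treated picks that are only within a given factor of the best one. Theorem 2 is the matrix form of this last result, combined with a theorem of Lewis. We do not claim it as new in substance, and we include a proof because the cited statements concern $K=1$.

**Theorem 2.** *Let $s\ge1$ and $\rho=\min\{s,K\}^{2/p-1}$. If $\delta_N\le1/2$ for an integer $N\ge769\rho s$, then $p$-SOMP recovers every $X$ with $|\mathcal S|\le s$ in fewer than $768\rho s$ iterations.*

*Proof.* Every $r$-dimensional subspace of $\ell_p$ is within Banach–Mazur distance $r^{1/p-1/2}$ of Euclidean space ([17], or John's theorem for $p=1$). So there is a matrix $\Theta$ such that $\|\Theta v\|_2\le\|v\|_p\le\sqrt\rho\,\|\Theta v\|_2$ on the row space of $X$. This space contains all the vectors $(R^{(t)})^T\phi_j$. Put
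$$e_t=\|R^{(t)}\Theta^T\|_F^2,\qquad\gamma_t=\max_j\|\Theta(R^{(t)})^T\phi_j\|_2,\qquad\nu_j=\|\Theta x^j\|_2.$$
For $t\le N-s$, the bound on $\delta_N$ and the selection rule give
$$e_t\ge\frac12\sum_{j\in\mathcal J_t}\nu_j^2,\qquad e_t-e_{t+1}\ge\frac{2\gamma_t^2}{3\rho}. \tag{12}$$
Consider the identity $e_t=\langle R^{(t)}\Theta^T,\Phi_{\mathcal J_t}X^{\mathcal J_t}\Theta^T\rangle$. The rows with $\nu_j>4\gamma_t$ contribute at most $\frac14\sum_{j\in\mathcal J_t}\nu_j^2\le e_t/2$. The other rows contribute at most $(\frac32e_t\sum_{\nu_j\le4\gamma_t}\nu_j^2)^{1/2}$. Hence
$$e_t\le6\sum_{\nu_j\le4\gamma_t}\nu_j^2.$$
Apply this at the first $t\le N-s$ with $\gamma_t\in[\lambda,2\lambda)$. By (12), there are at most $9\rho\lambda^{-2}\sum_{\nu_j<8\lambda}\nu_j^2$ such iterations. Summing over $\lambda\in2^{\mathbb Z}$ gives fewer than $9\rho s\cdot\frac{256}3=768\rho s\le N-s$ iterations. The algorithm thus stops at some $t<768\rho s$ with $e_t=0$, and (12) gives $\mathcal J_t=\emptyset$. ∎

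A Gaussian matrix has $\delta_N\le1/2$ for $N\le cm/L$, with probability at least $1-2e^{-cm}$ [12, Theorem 9.27]. Since $\sigma(m)\min\{\sigma(m),K\}^{2/p-1}=m$, Theorem 2 yields the lower bound in (1).

## 4 Comparison with related works & Discussions

In Cases 1–3, the matrix $\Phi$ is Gaussian, $m$ is large, and $n/m\ge2$ is bounded. The symbol $\asymp$ denotes equality up to factors depending only on that bound. To compare joint recovery with running OMP on each measurement vector, we use the ratio of their thresholds. By (1), with high probability,
$$r(p,K):=\frac{s^\star(p,K)}{s^\star(p,1)}\asymp\min\{K,\ m^{p/2}\}^{1-2/p}.$$
To our knowledge, no upper bound on $s^\star(p,K)$ of smaller order than $m$ was previously known in this regime.

### 4.1 Case 1: Many measurement vectors

For $K\ge\sqrt m$, we have $s^\star(1,K)\asymp\sqrt m$. Coherence arguments [3] already give recovery in $s$ iterations for $s\le c\sqrt{m/\log n}$. Unlimited iterations therefore gain only a factor of order $\sqrt{\log n}$ over this guarantee, whereas for OMP they raise the sparsity to order $m$. More generally, $s^\star(p,K)\asymp m^{p/2}$ for $K\ge m^{p/2}$, so every $p<2$ loses a power of $m$.

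### 4.2 Case 2: Few measurement vectors

For $K\le\sqrt m$, we have $r(1,K)\asymp1/K$, while $r(2,K)\asymp1$. Additional measurement vectors thus degrade the worst case of SOMP, which goes beyond the absence of improvement shown in [9]. Since $\delta_N\le1/2$ holds with $N\asymp m$, Theorem 1 also shows that the order $\rho s$ of the restricted isometry hypothesis in Theorem 2 is optimal up to a constant factor.

### 4.3 Case 3: Comparable magnitudes

The signal of Theorem 1 has layers of very different magnitudes, so the rows that are finally missed may be small. A single layer needs no such separation of scales and already stalls the algorithm.

**Remark 1.** *Let $\sigma(m)L\le cm$, and take the parameters (2) with $\mu=m$. Let $\mathcal S=[d]$ and $X^{\mathcal S}=((\Phi_{\mathcal S}^T\Phi_{\mathcal S})^{-1}E,\ 0)$. With probability at least $1-Ce^{-cm}$, this matrix is within $2\%$ of the zero-one matrix $(E,\ 0)$ in Frobenius norm. Moreover, after $\lfloor N(m)/2\rfloor\gtrsim m/L$ iterations, $p$-SOMP has picked less than $1\%$ of $\mathcal S$, and the residual retains at least $92\%$ of $\|Y\|_F^2$.*

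*Proof.* For small $c$ we have $d\le N(m)/2$. By Lemma 2, (11) and (F3), with the stated probability, (10) holds for $\Phi$ and every $\Phi_{\mathcal U}$ with $\mathcal S\subseteq\mathcal U$ and $|\mathcal U|=N(m)$ is good. One such $\mathcal U$ contains the first $\lfloor N(m)/2\rfloor$ picks. By Lemma 3, fewer than $b\le d/100$ of them lie in $\mathcal S$. The other two claims follow from (3), (4) and (5). ∎

For $p=1$ and $K\ge\sqrt m$, this signal requires a number of iterations quadratic in its sparsity.

### 4.4 Case 4: Very wide measurement matrices

When $n/m$ is unbounded, (1) determines $s^\star(p,K)$ only up to factors of $\log(en/m)$. This still identifies the exponent of $m$ when $n$ is polynomial in $m$. We have not determined the exact dependence on $n/m$, and we do not treat $p>2$ or non-Gaussian matrices. Finally, our constants are large and our signals depend on $\Phi$. The results concern uniform recovery and are consistent with the favorable average-case behavior of SOMP established in [10].
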